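\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mm}{mm}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\mix}{mix}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Wasserstein Consensus of Planar Empirical Measures Can Take Uncomputably Long on a Fixed Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus by quadratic Wasserstein barycenters on a fixed connected network converges exponentially fast for measures on the real line. We show that no effective version of this statement holds in the plane. We construct one connected, undirected, time-invariant network with rational, non-symmetric weights, and one finite set $\mathcal S\subset\mathbb Q^2$. For $N$-point empirical initial measures on $\mathcal S$, the worst-case time needed to come within a certain fixed distance of the consensus limit is not bounded by any computable function of $N$. No algorithm approximates the limit to that accuracy, although every trajectory converges. These results hold however ties between barycenters are broken. The weights can be made doubly stochastic if agents facing the same problem break ties alike. On the same network, some empirical initial data give unique updates, exponentially growing supports, and a limit of infinite support.
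\end{abstract}

\section{Introduction}

Agents running a consensus protocol need to know when they can stop. For linear averaging on a fixed network, the spectrum of the weight matrix tells them. We consider agents that hold probability measures and average them by Wasserstein barycenters, and ask whether any stopping rule exists.

\subsection{Background}

This protocol was introduced by Bishop and Doucet \cite{BD}. On the real line, with quadratic cost, it averages quantile functions linearly. On a fixed connected network it therefore converges exponentially fast, and for doubly stochastic weights its limit is the barycenter of the initial measures \cite[Proposition 2, Corollary 2]{BD}. Bishop and Doucet conjectured that similar results hold in higher dimensions, and suggested that linear consensus arguments would suffice for empirical measures.

Jung and Jung \cite{JJ} have since proved convergence in $\mathbb R^d$, without a rate, for absolutely continuous measures under moment and connectivity assumptions. Cisneros-Velarde and Bullo \cite{CB} studied a randomized pairwise variant, under which uniform measures on $N$ points remain of that form. A single barycenter of discrete measures is given by a finite linear program \cite{ABM}. It is NP-hard to compute when the dimension and the number of measures grow \cite{AB}. Chazelle \cite{Ch} showed that averaging systems can be Turing-complete when the communication graph depends on the agents' states.

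\subsection{Contributions}

We show that in the plane, the time to reach a fixed accuracy has no computable bound, even when the network and the initial support are fixed. Only the initial masses vary. The agents stay arbitrarily close to one measure while they simulate a given computation. If it halts, the limit is at a fixed distance from that measure. Thus qualitative convergence extends from the line to the plane, but no computable rate or approximation of the limit does.

We borrow several ideas. Transport on a circle reduces to a shift of quantile functions \cite{DSS}, and we prove a variant for a planar graph; see \cite{BM} for barycenters in the intrinsic metric of a graph. Winding configurations are familiar from consensus on the circle \cite{Se}. Simulation of machines by piecewise linear maps, including at a shrinking scale, is classical \cite{KCG,BBKPT}. The main difficulty here is that every link is two-way, so no agent can act as a constant and no error is ever forgotten. We show that the computation nevertheless remains exact.

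\subsection{Paper Organization}

Section \ref{main} states and proves the main theorem. Section \ref{special} treats convergence times, doubly stochastic weights and the growth of supports. Section \ref{discussion} discusses the scope of the results, and Section \ref{conclusion} lists open questions.

\subsection{Notation and Conventions}

A row-stochastic matrix $\mathbf W=[w_{ij}]$ on a finite set $\mathcal V$ of agents is \emph{admissible} if $w_{ii}>0$, if $w_{ij}>0\Leftrightarrow w_{ji}>0$, and if its graph is connected. These are the time-invariant connected networks of \cite{BD}. The stationary distribution of $\mathbf W$ is $\pi$.

We write $\ell_2$ for the quadratic Wasserstein distance and $m_2(\mu)=\int|x|^2d\mu$. An \emph{$N$-point empirical measure} has the form $\frac1N\sum_{k=1}^N\delta_{x_k}$, with repetitions allowed.

A \emph{two-counter machine} has finitely many control states and two counters $a,b\in\mathbb N$. In each non-halting state it either increments a counter, or branches on whether a counter is zero and decrements it if not. On input $a$ it starts with counters $(a,0)$. There is such a machine whose set of halting inputs is undecidable \cite[Chapter 14]{Mi}.

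\section{Consensus of Empirical Measures in the Plane}\label{main}

A \emph{trajectory} is any sequence of probability measures on $\mathbb R^2$ satisfying
\begin{equation}\label{update}
\boxed{\mu_i(t+1)\in\argmin_{\nu}\sum_{j\in\mathcal V}w_{ij}\,\ell_2(\nu,\mu_j(t))^2.}
\end{equation}
The minimizers are exactly the laws of $\bar X=\sum_jw_{ij}X_j$, where $(X_j)$ is a coupling of the measures $\mu_j(t)$ that minimizes the cost $\E\sum_jw_{ij}|X_j-\bar X|^2$ \cite{AC,ABM}. For compactly supported initial measures, every trajectory has a common limit $\mu^*$ by Lemma \ref{conv} below.

\subsection{Main Result}

\begin{theorem}\label{thm}
For every two-counter machine $\mathsf M$ there are an admissible rational matrix $\mathbf W$, a finite set $\mathcal S\subset\mathbb Q^2$, a probability measure $\rho$ on $\mathcal S$ with rational masses, and a rational $c>0$ with the following property. From $a\in\mathbb N$ and a rational $\alpha>0$, one can compute $N$ and $N$-point empirical measures $\mu_i(0)$ on $\mathcal S$ such that every trajectory of \eqref{update} satisfies:
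\begin{enumerate}
\item[(i)] If $\mathsf M$ runs for at least $t$ steps on input $a$, then the first $t$ updates are unique and $\ell_2(\mu_i(t),\rho)\le\alpha$ for all $i$.
\item[(ii)] If $\mathsf M$ halts on input $a$, then $\ell_2(\mu^*,\rho)\ge c$.
\end{enumerate}
\end{theorem}

The gap $c$ depends on neither $a$ nor $\alpha$.

\subsection{Proof of the Main Result}

We first reduce \eqref{update} to an operation on random circulations of a planar graph (Lemma \ref{reduce}). Circuits of these operations can do arithmetic (Lemma \ref{circuit}). We run $\mathsf M$ at a geometrically shrinking scale, with an amplifier that is started when it halts. Lemmas \ref{dioph}--\ref{grow} show that this survives the addition of the links required for admissibility.

We begin with convergence, following the convexity argument of \cite{JJ}.

\begin{lemma}\label{conv}
For admissible $\mathbf W$ and compactly supported initial measures, every trajectory converges in $\ell_2$ to a common measure $\mu^*$. Moreover, $m_2(\mu^*)\le\sum_i\pi_im_2(\mu_i(t))$ for all $t$.
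\end{lemma}

\begin{proof}
All supports stay in a fixed compact convex set. Let $\bar\mu(t)=\sum_i\pi_i\mu_i(t)$. By Jensen's inequality, $\int f\,d\bar\mu(t)$ is non-increasing for every convex $f$. Smooth functions are differences of convex ones on this set, so $\bar\mu(t)$ converges. For $f=|x|^2$ the decrease in one step is $\sum_{i,j}\pi_iw_{ij}\ell_2(\mu_i(t+1),\mu_j(t))^2$, which must tend to zero. Positive self-weights and connectivity then give $\ell_2(\mu_i(t),\mu_j(t))\to0$ for all $i,j$.
\end{proof}

\paragraph{Measures on a planar graph.}
Let $\Theta$ be the union of three polygonal paths, indexed by $e=1,2,3$ and oriented from $(0,-1)$ to $(0,1)$. They are the straight segment, the path through $(2,-2),(4,-1),(4,1),(2,2)$, and its mirror image. Any two sides that meet form an obtuse angle. Cut the straight segment into $m$ equal \emph{pieces} and every other side into $6m$, where $m$ is a large absolute constant. The endpoints of pieces are \emph{nodes}. On each path, the squared lengths of the pieces sum to $4/m$.

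Let $\mathcal C=\{s\in\mathbb R^3:s^1+s^2+s^3=0\}$, with the $\ell^1$ norm $\|\cdot\|$. A \emph{law} is a finitely supported probability distribution on $\mathcal C$. We use the same letter for a law and a random vector with that law. Vectors inside an expectation are independent, and $Y'$ is an independent copy of $Y$.

For a law $Y$ supported in the unit ball, choose an oriented piece $[z,z']$ uniformly, let $e$ be its path, and choose $\omega$ uniformly in $[-1,1]$. Define $\mu[Y]$ as the distribution of
\[
z+\Pr(Y^e\le\omega)\,(z'-z),
\]
and put $\rho=\mu[\delta_0]$. Translating $Y$ by a small $s\in\mathcal C$ moves a mass proportional to $s^e$ between the endpoints of each piece of path $e$. These moves cancel at every node, so $\mu[Y+s]=\mu[Y]$.

Now use $|z+f(z'-z)|^2=(1-f)|z|^2+f|z'|^2-f(1-f)|z'-z|^2$. The terms linear in $f$ telescope along each path, and $\int F(1-F)=\frac12\E|Y^e-Y'^e|$ for the distribution function $F$ of $Y^e$. Hence
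\begin{equation}\label{moment}
m_2(\mu[Y])=m_2(\rho)-b_0\,\E\|Y-Y'\|,\qquad b_0=1/(61m^2).
\end{equation}

A \emph{gate} with positive weights $w_j$ summing to one acts on input laws $Y_j$. It chooses \emph{shifts} $s_j\in\mathcal C$, with $s_1=0$, that minimize the convex function
\[
\Phi(s)=\sum_{j<l}w_jw_l\,\E\|Y_j+s_j-Y_l-s_l\|.
\]
Its output is $\mix_w(Y_j+s_j)$, the mixture of the translated laws with weights $w_j$.

\begin{lemma}\label{reduce}
For given weights there is $\lambda>0$ such that, if all $Y_j$ are supported in the ball of radius $\lambda$, the barycenters of the measures $\mu[Y_j]$ are exactly the measures $\mu[Y]$ with $Y$ a possible output of the gate.
\end{lemma}

\begin{proof}
Consider an optimal coupling. Call a tuple \emph{trivial} if all its entries equal one node. Using the same piece and the same $\omega$ for all inputs gives a coupling of cost $O(\lambda)$, and each input has mass $O(\lambda)$ off the nodes. So non-trivial tuples have total mass $O(\lambda)$. For small $\lambda$, every trivial tuple has positive mass.

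Take a tuple $(x_j)$ of positive mass, with mean $y$ and cost $v=\sum_jw_j|x_j-y|^2$. Let $z$ be a node nearest to $y$, so that $|y-z|\le\sqrt v+2/m$. Join $z$ to $x_j$ along $\Theta$ by a chain of nodes followed by $x_j$. Path distance on $\Theta$ is comparable to Euclidean distance, so the squared steps sum to at most $C|x_j-z|/m$, with $C$ absolute.

For a small amount of mass, replace $x_j$ by $z$ in our tuple. In the trivial tuple at each node of the chain, replace the $j$th entry by the next point of the chain. This preserves the marginals. Doing it for all $j$ together, and then for a single $j$, optimality gives
\[
v\le\frac Cm\sum_jw_j|x_j-z|,\qquad |x_j-y|^2\le|z-y|^2+\frac Cm|x_j-z|.
\]
The first inequality yields $\sqrt v=O(1/m)$. The second then shows that the tuple has diameter $O(1/m)$, with an absolute constant. Fix $m$ so large that the tuple must lie in the sides through one corner.

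Suppose its entries occupy two different open rays from that corner $z$. Swap the entries on one ray with those of the trivial tuple at $z$. The cost changes by $2\langle u,u'\rangle<0$, where $u$ and $u'$ are the sums of $w_j(x_j-z)$ over the swapped and the other entries. So the tuple lies in one side. The same argument at the interior nodes of that side puts it in one piece.

The tuples in a piece are ordered coordinatewise, since otherwise taking minima and maxima of two of them lowers the cost. List the non-trivial ones in increasing order along the $\omega$-axis, and extend the list by the two trivial ones. The $j$th entry is then the distribution function of $Y_j^e$, translated by some amount $O(\lambda)$ that may depend on the piece. Position the list so that this amount is zero for $j=1$.

These lists reproduce the non-trivial tuples and the first marginal, and hence the whole coupling. The $j$th marginal condition at the nodes says that the translations are constant along each path and sum to zero over the three paths. They therefore form a vector $s_j\in\mathcal C$.

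Conversely, all small shifts define such a coupling, and its mean has distribution $\mu[Y]$ with $Y=\mix_w(Y_j+s_j)$. By \eqref{moment}, its cost is $2b_0\Phi(s)$ plus a constant. Finally, minimizers of $\Phi$ are $O(\lambda)$ because $\Phi(0)\le\lambda$.
\end{proof}

\paragraph{Arithmetic with gates.}
A minimizer $s^*$ is \emph{$\gamma$-sharp} if the objective exceeds its minimum by at least $\gamma\max_j\|s_j-s_j^*\|$ at every $s$. A \emph{$\zeta$-minimizer} attains the minimum up to $\zeta$. A \emph{median} $\med Y$ minimizes $\E\|Y-s\|$ over $\mathcal C$. Let $\mathsf d(Y,Z)$ be the infimum of $\E\min(1,\|Y-Z\|)$ over all couplings. We use four elementary facts.
\begin{enumerate}
\item[(S1)] Changing the inputs by $\eta$ in total variation changes $\Phi$ by an $O(\eta)$-Lipschitz function. If $\eta\ll\gamma$, a $\gamma$-sharp minimizer remains a $\gamma/2$-sharp minimizer. The same holds for medians.
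\item[(S2)] Changing the inputs by $\eta$ in $\mathsf d$ changes $\Phi(s)-\Phi(s^*)$ by $O(\eta)(1+\max_j\|s_j-s_j^*\|)$. If $s^*$ was $\gamma$-sharp and $\eta\ll\gamma$, the new $\zeta$-minimizers are within $O((\eta+\zeta)/\gamma)$ of it.
\item[(S3)] By symmetry, $\E\|Y-Y'+u\|\ge\E\|Y-Y'\|+\Pr(Y=Y')\|u\|$.
\item[(S4)] If $Y$ and $Z$ each put mass at least $9/10$ within distance $C$ of the origin, then $\E\|Y-Z+u\|-\E\|Y-Z\|\ge\|u\|/2-4C$.
\end{enumerate}

A \emph{circuit} is a layered arrangement of gates, each reading the previous layer or the constant law $\delta_0$. Its inputs and gate outputs are \emph{wires}. Gates with one input copy it, and are used to equalize depths.

Fix rationals $p_0<p<1/2$, with $p_0$ sufficiently close to $1/2$ and $p$ of odd denominator. Put
\[
B_p(v)=(1-p)\delta_0+p\delta_v,\qquad r_1=(1,-1,0),\quad r_2=(0,1,-1),\quad r_3=(-1,0,1).
\]
A \emph{register} is a pair of wires. It \emph{holds} $v$ if they carry translates of $B_p(v)$ and $B_p(-v)$. A real number $x$ is \emph{stored} in three registers holding $xr_1,xr_2,xr_3$.

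Let $\mm(x,y)$ be the median of $0,x,y$. A map between tuples of numbers is \emph{elementary} if each output is a non-empty sum of terms of the forms $\pm x_a$, $x_a/2$ and $\mm(x_a,x_b)$.

\begin{lemma}\label{circuit}
There are absolute constants $\eta_0,L_0>0$ with the following property. Given finitely many elementary maps $F$, there is $\gamma>0$ such that, for every sufficiently small $\eta$, each $F$ has a circuit as follows. Its weights are rational, it is symmetric under cyclic permutation of $r_1,r_2,r_3$, and every first-layer gate reads $\delta_0$.
\begin{enumerate}
\item[(a)] Suppose the inputs are within $\eta$ in total variation of storing $x$. Then all gates have $\gamma$-sharp minimizers, all wires have $\gamma$-sharp medians, and the outputs are within $\eta$ in total variation of storing $F(x)$. A first-layer gate shifts its input wire by minus its median. The coordinates of all other shifts, and of the medians of all gate outputs, are integer combinations of the $x_a/2$ with bounded coefficients.
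\item[(b)] There are $\zeta,C_0>0$, depending on the circuit, for which the following holds. Suppose the inputs are within $\eta$ in $\mathsf d$ of holding arbitrary vectors of norm at most $\eta_0$, and the gates use $\zeta$-minimizers. Then every gate output puts mass at least $9/10$ within $C_0$ of the origin. Each output register is within $\eta$ in $\mathsf d$ of holding a sum of vectors, one for each term. The vector for a term has norm at most $L_0(y+\eta)$ if the registers read by that term hold vectors of norm at most $y$. For a term $x_a$, it is within $L_0\eta$ of the vector in the corresponding input register.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe the circuit for exact inputs and for the $r_1$-register of each output. The other registers use cyclically permuted copies.

\emph{First layer.} Pass each input wire through a gate whose first input is $\delta_0$, with weight $1-p_0/p$. The atom of mass $1-p>1/2$ is sharply aligned with the origin. The outputs are $B(\pm v)$, where $B=B_{p_0}$.

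\emph{Triangles.} The shift of a \emph{side} $(V,V')$ is the minimizer $d$ of $\E\|V-V'-d\|$. For each term we form a triangle $\delta_0,V_1,V_2,\delta_0$ whose three shifts are sharp and sum to that term times $r_1$.

For $\mm(x,y)$, take $V_1=B(xr_1)$ and $V_2=B(-yr_1)$. The outer sides have shift zero. The middle difference is $(x\xi+y\xi')r_1$, with independent Bernoulli($p_0$) variables $\xi,\xi'$. If $0<x\le y$, then $x\xi+y\xi'$ has mass $(1-p_0)^2<1/2$ below $x$ and at most $p_0<1/2$ above it. If $xy\le0$, it has mass at most $p_0$ on each side of zero. The other cases are symmetric, so the middle shift is sharply $\mm(x,y)r_1$. Likewise $V_1=B(v)$, $V_2=B(-v)$ give the sharp shift $v$, for \emph{any} $v\in\mathcal C$. This handles the terms $\pm x$.

For $x/2$, take $V_1=B(xr_1)$. Let $V_2$ be the output of a gate with weights near $1/4$ and inputs $\delta_0,B(xr_1),B(xr_2),B(xr_3)$. We claim that its shifts are sharply
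\[
0,\quad -xr_1/2,\quad -xr_2/2,\quad -xr_3/2.
\]
By scaling and (S1), it suffices to prove uniqueness for $x=1$, $p_0=1/2$ and equal weights. These shifts make each input symmetric, so they minimize every coordinate of every term of $\Phi$. Let $d_1,d_2,d_3$ be the deviations of another minimizer. Two inputs with the same non-shifted shape in a coordinate must stay aligned in that coordinate, by (S3). Comparison with $\delta_0$ gives $d_e=c_er_e$. The other three comparisons give $c_1=-c_2$, $c_2=-c_3$ and $c_3=-c_1$. Thus all $c_e$ vanish, proving the claim. Moving one input at a time in $\Phi$, and using (S3), shows that the three sides have sharp shifts $0$, $xr_1/2$ and $0$.

\emph{Summation.} Concatenate the triangles of one output into a polygon $V_0=\delta_0,V_1,\ldots,V_k=\delta_0$, with shifts $d_i$. In the analysis, translate $V_i$ by $d_1+\dots+d_i$. Every side then has shift zero, and the last vertex is $\delta_v$ with $v=\sum_id_i$. The actual wires carry translates of the laws described below. Every vertex has an atom of mass at least an absolute $c_0>0$, since it is $\delta_0$ or comes from a gate that reads $\delta_0$.

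Insert a midpoint in each side, using a gate with weights near $1/2$. By (S3), both half-sides have sharp shift zero. Subdivide them by further gates into a string $S_0=\delta_0,S_1,\ldots,S_J=\delta_v$, where $J$ is a large odd multiple of the denominator of $p$. Consecutive laws are $O(k/J)$ apart in total variation. All of them give mass at least $c_0$ to one set of at most $k+1$ points.

Now repeatedly replace each interior $S_i$ by the output of a gate reading $S_{i-1}$ and $S_{i+1}$ with equal weights. The two properties just stated persist. By (S3) and (S1), for large $J$ all these gates have shift zero, with a sharpness independent of the round. The iteration is that of a simple random walk absorbed at $0$ and $J$. Hence $S_i\to B_{i/J}(v)$ in total variation, at a rate independent of the initial string. The output register is the pair $S_{pJ},S_{(1-p)J}$, taken after enough rounds to make the error at most $\eta/2$.

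\emph{Medians.} Since $J$ is odd, after a number of rounds independent of $\eta$ every $S_i$ has an atom of mass at least $\frac12+\frac1{4J}$. That atom is a sharp median.

For the finitely many earlier gates beyond the first layer, we perturb the weights slightly. Write each output as $\sum_n\theta_n\delta_{v_n}$, keeping the atoms from different inputs separately labelled. We arrange that no non-trivial combination of the $\theta_n$ with coefficients in $\{0,\pm1\}$ vanishes. This holds for $\delta_0$ and $B(v)$. If it holds for the inputs of a gate, it holds for the output whenever the weights avoid finitely many hyperplanes.

Such a law has a sharp median. Indeed, near a minimizer, $f(s)=\sum_n\theta_n\|s-v_n\|$ is linear on each of the six sectors bounded by the directions $\pm r_e$. Suppose its slope along $r_1$ were zero. At a nearby minimizer $s$ on that ray,
\[
\sum_n\theta_n\big(\sgn(s^1-v_n^1)-\sgn(s^2-v_n^2)\big)=0 .
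\]
So both signs have a common value $\sigma_n\ne0$ for each $n$, and the third coordinate has sign $-\sigma_n$. Then $f$ is differentiable at $s$, with slope $2\sum_n\theta_n\sigma_n\ne0$ along $-r_3$, a contradiction. The other directions are alike. The six slopes are therefore positive, and they lie in a finite set determined by the $\theta_n$. Also, at least two coordinates of the median equal coordinates of atoms. Otherwise $f$ would be differentiable there along some $r_e$, with slope zero.

This proves (a) for exact inputs, with $\gamma$ independent of the number of rounds. For perturbed inputs, (S1) and induction show that the shifts and medians are unchanged and that every wire moves by at most $\eta$. The output error is still at most $\eta/2$, because it does not depend on the initial string. We decrease $\gamma$ as needed.

\emph{Proof of (b).} Take $\zeta\le\eta$. By (S2), the first-layer outputs are within $O(\eta)$ of $B(\pm v)$ in $\mathsf d$. The assertion about $C_0$ follows layer by layer from (S4).

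Let $d_i$ be the shifts actually chosen by the midpoint gates. Apply (S2) to each triangle, comparing it with the triangle whose inputs are all $\delta_0$. For a term $x_a$, compare it also with $B(v),B(-v)$. This gives the asserted bounds on the sum of the triangle's shifts, with absolute constants.

Translate the actual vertices using these $d_i$. They still have atoms of mass $c_0$. By (S3), the objective of each half-side at $u$ exceeds its value at zero by at least a constant times $\|u\|$, less $O(\zeta)$. So the subdivision gates use shifts $O(\zeta)$. The string obtained with exactly zero shifts has the two properties used above, and hence sharp gates in every round. By (S2), the actual string stays within $O(\zeta)$ of it in $\mathsf d$, with constants now depending on the circuit. For small $\zeta$, the output error is at most $\eta$.
\end{proof}

\paragraph{Encoding the machine.}
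Let $U(a,b)\in\mathbb Z^4$ be the coordinate vector of $(1+\sqrt2)^a(2+\sqrt3)^b$ in the basis $1,\sqrt2,\sqrt3,\sqrt6$. Its entries are non-negative and the first is the largest. Changing a counter by one applies a fixed unimodular matrix, which changes the first entry by a factor between $1/4$ and $4$. For a positive multiple $u$ of $U(a,b)$, the vector
\[
(\mm(u^1,2u^2),\,u^2,\,\mm(u^3,2u^4),\,u^4)
\]
equals $u$ if $a>0$ and is zero if $a=0$. Exchanging $u^2$ and $u^3$ gives the corresponding test for $b$.

Keep a vector $x^{\mathsf q}\in\mathbb R^4$ for each control state $\mathsf q$, and one more number $g$, initially zero. After $k$ steps of $\mathsf M$, the vector for the current state is a positive multiple $u_k$ of the current $U(a,b)$, and the other vectors are zero. The first entry of $u_0$ is a small rational $\kappa>0$.

One step is a fixed composition of elementary maps. We split each $x^{\mathsf q}$ by its zero test, apply the appropriate matrices, add the results into the successor states, and halve three times. The halting state has no successor. Thus
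\[
u_k^1/32\le u_{k+1}^1\le u_k^1/2 .
\]
The first of these maps also replaces $g$ by $\Lambda g+(x^{\rm halt})^1$, using $\Lambda$ terms equal to $g$. The later maps copy $g$, and no other output reads it. The integer $\Lambda$ and the tolerance $\eta$ are fixed in the proof of Lemma \ref{grow}.

This encoding prevents sums of shifts from being very small without being zero.

\begin{lemma}\label{dioph}
There is $c_1>0$ such that, for all $a,b$, all $H\ge1$ and all $n\in\mathbb Z^4$ with entries of modulus at most $H$, either $n\cdot U(a,b)=0$ or $|n\cdot U(a,b)|\ge c_1H^{-5}U^1(a,b)$.
\end{lemma}

\begin{proof}
Write $(1+\sqrt2)^a=P(1+\xi\sqrt2)$ and $(2+\sqrt3)^b=P'(1+\xi'\sqrt3)$, with $P,P',P\xi,P'\xi'$ integers. Pell's equations give $|\xi-1/\sqrt2|\le P^{-2}$ and $|\xi'-1/\sqrt3|\le P'^{-2}$. We must bound a non-zero value of $f=n_1+n_2\xi+n_3\xi'+n_4\xi\xi'$. Assume $P\le P'$; the other case is the same.

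Taking the field norm shows that $f$ has modulus at least a constant times $H^{-3}$ at $(1/\sqrt2,1/\sqrt3)$. This settles the case $P\ge CH^2$, for large $C$. Otherwise $Pf=n'+n''\xi'$, with integers $n',n''=O(H^3)$. If $P'\ge C'H^3$ for large $C'$, the norm in $\mathbb Q(\sqrt3)$ gives $|Pf|\gtrsim H^{-3}$. If not, $|Pf|\ge1/P'\gtrsim H^{-3}$. In both cases $|f|\gtrsim H^{-5}$.
\end{proof}

\paragraph{The network.}
Concatenate the circuits for one step, and identify the output layer with the input layer. This gives $T\ge3$ layers, indexed modulo $T$, with the registers in layer $0$. Take one agent for each gate, and an agent $0$ in place of the constant $\delta_0$. Let $\mathbf W^0$ contain the gate weights, with $w^0_{00}=1$. Call its positive entries \emph{heavy}.

To obtain $\mathbf W$, add the missing reverse links, the missing self-loops, and the missing links to and from agent $0$. Give each of these \emph{light} links a small rational weight $\eps$, and rescale the heavy weights in each row. The result is admissible. Below, constants depend only on the circuits, and $o(1)$ refers to $\eps\to0$, uniformly in $a$, $\kappa$ and time.

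Initially the wires of layer $0$ have the laws $B_p(\pm xr_e)$ for the initial numbers $x$. All other agents have the law $\delta_0$. Given shifts $s_{ij}(t)$, each row normalized to vanish on its first heavy input, define two processes from these initial laws:
\[
Y_i(t+1)=\mix_{w_i}\big(Y_j(t)+s_{ij}(t)\big),\qquad A_i(t+1)=\mix_{w_i^0}\big(A_j(t)+s_{ij}(t)\big).
\]
Here $s_{00}=0$ and $A_0(t)=\delta_0$. The true dynamics chooses the shifts by applying the gates of $\mathbf W$ to $Y$. The process $A$ is auxiliary.

If $\mathsf M$ halts after $k$ steps, put $t_*=(k+1)T$; otherwise put $t_*=\infty$. For $t<t_*$ we define \emph{nominal} shifts. On heavy links, use the shifts of Lemma \ref{circuit}(a) applied to $A$. Then $A$ simulates $\mathsf M$, and $A_i(t)=\delta_0$ outside layer $t\bmod T$. On a light link, put
\[
s_{ij}(t)=\med A_i(t+1)-\med A_j(t).
\]
No light link lets layer $t+1$ read layer $t$, so at least one of these two laws is $\delta_0$. This shift is therefore the $\gamma$-sharp minimizer of $\E\|A_i(t+1)-A_j(t)-s\|$. We use the nominal shifts before $t_*$; Lemma \ref{lock} shows that they are the true ones.

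The law $Y_i(t)$ is that of the sum of the shifts along a Markov chain with matrix $\mathbf W$, run backwards in time from agent $i$. Append a last step from time $0$ to time $-1$, which adds a sample of the initial law and leads to agent $0$.

Run two independent chains, and let $X_\tau$ be their pair of positions at time $\tau$. Put $o=(0,0)$. Fix a coordinate $e$, and let $D_{\sigma,\tau}$ be the difference of their sums in that coordinate between times $\sigma\le\tau$. An \emph{excursion} is a path of length at least two from $o$ to $o$ that avoids $o$ in between. We have three properties.
\begin{enumerate}
\item[(P1)] A step from $o$ to $o$ has probability at least $\beta=1-O(\eps)$ and contributes zero. Every agent reaches agent $0$ by at most $T$ heavy links. So, for a fixed $\theta<1$, the chain avoids $o$ for $n$ steps with probability $O(\theta^n)$ from any state. Excursions over a given interval of length $n$ have total probability $O(\eps\theta^n)$.
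\item[(P2)] Put $h_\tau=u^1_{\lfloor\tau/T\rfloor}$ and $h_{-1}=\kappa$, continuing after $t_*$ by halving every $T$ steps. Let $R_\tau=C\sum_{\sigma\ge\tau}h_\sigma$, with $C$ large. Then $R_\tau\asymp h_\tau\asymp h_{\tau+1}$, and $|D_{\sigma,\tau}|\le(R_\sigma-R_\tau)/2$ for $\tau\le t_*$.
\item[(P3)] There is an integer $K\ge2$ such that, for $\sigma<\tau\le t_*$, either $D_{\sigma,\tau}=0$ or $|D_{\sigma,\tau}|>2R_{\sigma+K(\tau-\sigma)}$.
\end{enumerate}
For (P3), let $k$ be the last period involved. By Lemma \ref{circuit}(a) and unimodularity, $D_{\sigma,\tau}$ is an integer combination of the entries of $u_k/16$, with coefficients at most $C^{\tau-\sigma}$. By Lemma \ref{dioph}, it is zero or has modulus at least $C^{-(\tau-\sigma)}h_\sigma$, after increasing $C$. Now take $K$ large.

Define
\[
q(\sigma,\tau)=\Pr(X_\sigma=o,\ D_{\sigma,\tau}=0\mid X_\tau=o).
\]
Concatenating paths gives $q(\sigma,\tau)\ge q(\sigma,t)q(t,\tau)$ for $\sigma\le t\le\tau$, and $q(\sigma,\tau)\ge\beta^{\tau-\sigma}$. The next lemma says that near-cancellations are much rarer than exact ones, however long the interval.

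\begin{lemma}\label{conc}
For small $\eps$, all $-1\le\sigma\le\tau\le t_*$ and all $v\in\mathbb R$,
\[
\Pr\big(X_\sigma=o,\ D_{\sigma,\tau}\ne0,\ |D_{\sigma,\tau}-v|\le R_\tau\ \big|\ X_\tau=o\big)\le\sqrt\eps\,q(\sigma,\tau).
\]
\end{lemma}

\begin{proof}
The weight of a path is the product of its transition probabilities. It factorizes at visits to $o$, so we may sum over segments in increasing order of time. We use induction on $\tau-\sigma$, the case of length zero being trivial. On any shorter interval $[t,t']$, the paths from $o$ to $o$ whose sum is within $R_{t'}$ of a given number have weight at most $2q(t,t')$. Those whose sum is also non-zero have weight at most $\sqrt\eps\,q(t,t')$.

Consider a path counted in the lemma. By (P2),
\begin{equation}\label{tube}
|D_{\sigma,t}-v|\le R_t\qquad(\sigma\le t\le\tau).
\end{equation}
Let $\bar t$ be the last time in $[\sigma,\tau]$ with $|v|\le R_{\bar t}$. Let $t_0$ be the last visit to $o$ with $D_{\sigma,t_0}=0$. Then $t_0\le\bar t$, and there is an excursion over some interval $[t_0,t_1]$.

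Given $t_j$ with $j\ge1$, put $t_j'=t_0+K(t_j-t_0)$. If $t_j'>\bar t$, stop and put $k=j$. Otherwise let $t_{j+1}$ be the first visit to $o$ at or after $t_j'$. In this case (P3) gives $|D_{\sigma,t_j}|>2R_{t_j'}$, while \eqref{tube} gives $|D_{\sigma,t_j'}|\le2R_{t_j'}$. Hence $D_{t_j,t_j'}\ne0$.

Fix the path up to $t_j$. Sum over the next segment its weight multiplied by
\[
\frac1{q(t_j,t_{j+1})}\Big(\frac{t_{j+1}-t_0}{t_j-t_0}\Big)^2 .
\]
Segments with $t_{j+1}=t_j'$ contribute at most $K^2\sqrt\eps$, by \eqref{tube} and induction. In every other segment, an excursion of some length $n$ straddles $t_j'$, in one of at most $n$ positions. Apply \eqref{tube} and induction to the part before that excursion. These segments contribute at most
\[
\sum_n n(K+n)^2\,O(\eps\theta^n)\,\beta^{-n}=O(\eps).
\]
The total is at most $1/2$ for small $\eps$.

Similarly, the first excursion, multiplied by $(t_1-t_0)^2/q(t_0,t_1)$, contributes $O(\eps)$. The initial segment has weight at most $q(\sigma,t_0)$, and the final one at most $2q(t_k,\tau)$. The squared factors multiply to $(t_k-t_0)^2\ge(\bar t-t_0+1)^2/K^2$. The $q$-factors multiply to at most $q(\sigma,\tau)$. Summing over $k$ and $t_0$ bounds the required probability by
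\[
O(\eps)\,q(\sigma,\tau)\sum_{k\ge1}2^{-k}\sum_{t_0\le\bar t}(\bar t-t_0+1)^{-2}\le\sqrt\eps\,q(\sigma,\tau).\qedhere
\]
\end{proof}

Write $q_\tau=q(-1,\tau)$. The cyclic symmetry of the network and the nominal shifts makes $q_\tau$ the same for all three coordinates. For $\tau<t_*$ we have $q_{\tau+1}\ge\beta q_\tau$. Splitting at the preceding visit to $o$ and using Lemma \ref{conc} gives
\[
q_{\tau+1}\le q_\tau+\sum_{n\ge2}O(\eps\theta^n)\,q_{\tau+1-n}\le(1+O(\eps))q_\tau .
\]

Now start the two chains from $(j,l)$ at time $t$. Fix $\tau\le\min(t,t_*)$, and let $\sigma$ be the latest visit to $o$ that is not after $\tau$. If $\tau=-1$, or if $|D_{\sigma,t}+u|\le R_\sigma$ on every path, then
\begin{equation}\label{screen}
\E\sgn\big(Y_j^e(t)-Y_l^e(t)+u\big)=q_\tau\big(\E\sgn(D_{\sigma,t}+u)+o(1)\big).
\end{equation}
Indeed, given the path down to $\sigma$, the remainder $D_{-1,\sigma}$ is symmetric. By Lemma \ref{conc}, the conditional expectation on the left is $q_\sigma(\sgn(D_{\sigma,t}+u)+O(\sqrt\eps))$. Since $\tau-\sigma$ has a geometric tail, $\E|q_\sigma/q_\tau-1|=O(\eps)$. This proves \eqref{screen}.

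Finally, let $\sigma_0$ be the latest visit to $o$ that is not after $t$. Coupling the chains with those of $\mathbf W^0$ and using (P1) gives
\begin{equation}\label{recent}
D_{\sigma_0,t}\text{ is within }O(\eps)\text{ of }A_j^e(t)-A_l^e(t)\text{ in total variation.}
\end{equation}
This also holds jointly for the three coordinates.

\begin{lemma}\label{lock}
For small $\eps$ and every $t<t_*$, the nominal shifts are the unique minimizers of the gates of $\mathbf W$ applied to the laws $Y_j(t)$.
\end{lemma}

\begin{proof}
Use \eqref{screen} with $\tau=t$ and $|u|\le R_t$, together with \eqref{recent}. Near the nominal shift differences, the function
\[
u\mapsto q_t^{-1}\E\|Y_j(t)-Y_l(t)+u\|-\E\|A_j(t)-A_l(t)+u\|
\]
is $o(1)$-Lipschitz. Perturb the nominal shifts of one gate slightly. Let $d$ be the largest change of a heavy shift, and $d_l$ the change of the light shift $l$, both in norm.

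In $\Phi/q_t$, the terms between heavy inputs increase by at least $(\gamma-o(1))d$. The terms between $l$ and the heavy inputs increase by at least $\eps((\gamma-o(1))d_l-2d)$. The terms between light inputs decrease by at most $O(\eps^2)\sum_ld_l$. The total is positive unless the perturbation is zero. Convexity gives global uniqueness.
\end{proof}

After $t_*$ the shifts need not be exact or unique. Approximate control is enough to drive the amplifier.

\begin{lemma}\label{grow}
For suitable $\Lambda$ and $\eta$, and small $\eps$, suppose $t_*<\infty$ and the gates of $\mathbf W$ use arbitrary minimizers from then on. There are numbers $M_k$ with $0<M_0\le2\kappa$ and $2M_k\le M_{k+1}\le2\Lambda M_k$ such that the following holds. Up to time $t_*+kT$, all laws $Y_i(t)$ are supported within $O(\kappa+M_k)$ of the origin. At some such time, some agent has $\E\|Y_j(t)-Y_j'(t)\|\ge M_k/10$.
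\end{lemma}

\begin{proof}
The process $A$ consists of overlapping \emph{passes} through the $T$ layers, one starting at each time. Block $k$ consists of the passes starting in $(t_*+(k-1)T,\,t_*+kT]$. In block $0$, all registers start by holding zero, except the $g$-registers of the last pass. These hold vectors of a common norm $M_0\in(0,2\kappa]$.

Consider a pass to which Lemma \ref{circuit}(b) applies, with lengths measured in a unit $G$. Suppose its $g$-registers start with vectors $v_e$, and its other registers with vectors of norm at most $y$. There is an integer $L\ge1$, independent of $\Lambda$, such that the other registers end with norm at most $L(y+\eta G)$, and the $g$-registers end with $\Lambda v_e$ up to an error $y+L\Lambda\eta G$. The same bounds hold between consecutive circuits. Fix
\[
\Lambda=2L+2,\qquad C_2=6L\Lambda^2/\eta_0,
\]
and take $\eta$ small enough for Lemma \ref{circuit} and for $100L\Lambda C_2\eta\le1$. These choices do not involve $\eps$.

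Let $M_k$ be the largest norm held by a $g$-register at the start of a pass in block $k$. Use the unit $G_k=C_2M_{k-1}$ for this block, with $M_{-1}=M_0/2$. Suppose that all heavy shifts are $\zeta$-minimizers for $A$, in the unit of their pass. The preceding bounds then show inductively that
\begin{itemize}
\item $(\Lambda-2)M_k\le M_{k+1}\le(\Lambda+2)M_k$;
\item all registers in block $k$ start with norm at most $M_k$;
\item all intermediate vectors in block $k$ have norm at most $3L\Lambda M_k\le\eta_0G_k$.
\end{itemize}
The units increase, so the hypothesis of Lemma \ref{circuit}(b) passes from one block to the next.

It remains to verify the supposition, by induction on $t\ge t_*$. Let $G$ be the largest unit in use at time $t$; the units in use are all comparable. We prove at the same time that all shifts at time $t$ have norm at most $C_1G$, for a large constant $C_1$ independent of $\eps$. By Lemma \ref{circuit}, every $A_j(t)$ puts mass at least $9/10$ within $C_0G$ of the origin, after enlarging $C_0$ to cover time $t_*$.

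The units grow geometrically, so $|D_{t_*,t}|+2C_1G\le C_3G$ for a constant $C_3$. Let $\tau\le t_*$ be the last time with $R_\tau\ge2C_3G$, or let $\tau=-1$ if there is none. Since $R_{t_*}=O(M_0)$, property (P2) gives $R_\tau=O(G)$. It also shows that \eqref{screen} applies for $|u|\le2C_1G$.

At each time before $\sigma_0$, the chain is away from $o$ with probability $O(\eps)$. The largest possible increments between $\tau$ and $t$ sum to $O(G)$. Therefore
\[
\E\min(G,|D_{\sigma,t}-D_{\sigma_0,t}|)=O(\eps)G .
\]
Integrate \eqref{screen} in $u$, use \eqref{recent}, and sum over coordinates. For $\|u\|\le2C_1G$, and omitting the argument $t$, we obtain
\begin{equation}\label{approx}
\frac{\E\|Y_j-Y_l+u\|-\E\|Y_j-Y_l\|}{q_\tau}=\E\|A_j-A_l+u\|-\E\|A_j-A_l\|+o(1)G .
\end{equation}

Minimize a true gate objective over the box $\max_j\|s_j\|\le C_1G$. By \eqref{approx} and (S4), for large $C_1$ the heavy shifts form an $o(1)G$-minimizer of the gate for $A$, and have norm at most $C_1G/10$. For a light input $l$, compare $s_l$ with zero while keeping the other shifts fixed. After dividing by $\eps$, the same two estimates give
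\[
\|s_l\|/2\le4(C_0+C_1/10)G+o(1)G .
\]
So $\|s_l\|<C_1G$ if $C_1$ is large. All minimizers over the box are thus interior, and by convexity they are exactly the global minimizers. This closes the induction. Summing the bounds on the shifts gives the assertion about supports.

Finally, at the start of some pass in block $k$, some $A_j(t)$ is within $\eta$ in $\mathsf d$ of a translate of $B_p(v)$ with $\|v\|=M_k$, in a unit at most $C_2M_k$. Start both chains from $j$. By our choice of $\eta$ and \eqref{recent}, the vector difference accumulated down to $\sigma_0$ has norm at least $M_k/2$ with probability at least $1/5$. The remainder is conditionally centered. Jensen's inequality gives $\E\|Y_j(t)-Y_j'(t)\|\ge M_k/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix the circuits, then $\eps$, and then a radius $\lambda\le1$ for which Lemma \ref{reduce} holds for every row of $\mathbf W$. Set $\mu_i(0)=\mu[Y_i(0)]$. These measures have computable rational masses, so they are $N$-point empirical measures for a computable common $N$. They are supported on the set $\mathcal S$ consisting of the nodes and the points at fractions $p$ and $1-p$ of each piece.

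Up to time $t_*$, the laws $Y_i(t)$ are supported within $O(\kappa)$ of the origin. For small $\kappa$, Lemmas \ref{reduce} and \ref{lock} show that the trajectory is unique up to that time and equals $\mu[Y_i(t)]$. Coupling it with $\rho$ through the same piece and the same $\omega$ gives $\ell_2(\mu_i(t),\rho)^2=O(\kappa)$. Taking $\kappa$ to be a small multiple of $\min(1,\alpha^2)$ proves (i).

Suppose $\mathsf M$ halts. Fix a small $M_*>0$, independent of $a$ and $\alpha$, and require $2\kappa<M_*$. Let $k$ be the first index with $M_k\ge M_*$, so that $M_k\le2\Lambda M_*$. For small enough $M_*$, Lemma \ref{grow} keeps all supports within radius $\lambda$ up to time $t_*+kT$. By Lemma \ref{reduce}, every trajectory is given by gates up to that time. At the time supplied by Lemma \ref{grow}, identity \eqref{moment} and Lemma \ref{conv} give
\[
m_2(\mu^*)\le\sum_i\pi_im_2(\mu_i(t))\le m_2(\rho)-\frac{b_0M_*}{10}\min_i\pi_i .
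\]
Since $\ell_2(\mu^*,\rho)\ge\sqrt{m_2(\rho)}-\sqrt{m_2(\mu^*)}$, this proves (ii).
\end{proof}

\section{Special Cases and Convergence Details}\label{special}

From now on, fix a machine with an undecidable halting set, and the corresponding $\mathbf W,\mathcal S,\rho,c$.

\subsection{Convergence Times and the Consensus Limit}

\begin{corollary}\label{time}
Fix any rule for choosing minimizers in \eqref{update}, and consider $N$-point empirical initial measures on $\mathcal S$.
\begin{enumerate}
\item[(a)] There is no computable function $f$ such that $\ell_2(\mu_i(t),\mu^*)\le c/4$ for all such data, all $i$ and all $t\ge f(N)$.
\item[(b)] No algorithm computes from all such data a finitely supported rational measure within distance $c/4$ of $\mu^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm} with $\alpha=c/4$. If the machine halts after more than $f(N)$ steps, then $\ell_2(\mu_i(f(N)),\mu^*)\ge3c/4$. A function as in (a) would therefore bound halting times computably.

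An output as in (b) would be within $c/2$ of $\rho$ if the machine does not halt, and at least $3c/4$ from $\rho$ if it does. A linear program distinguishes these cases.
\end{proof}

The same statements hold in every $\mathbb R^d$ with $d\ge2$, because barycenters of measures in a plane remain in that plane. The dimension is optimal. On the line, the quantile argument of \cite[Proposition 2]{BD} gives a time $O(\log(1/c))$ that depends only on the network and the diameter of the support.

\subsection{Doubly Stochastic Weights}

\begin{corollary}
Theorem \ref{thm} and Corollary \ref{time} hold with a doubly stochastic $\mathbf W$, for trajectories in which agents facing the same minimization problem choose the same minimizer.
\end{corollary}

\begin{proof}
Choose positive integers $n_i$ proportional to the rational numbers $\pi_i$. Replace agent $i$ by $n_i$ copies with the same initial measure. Let each copy of $i$ give weight $w_{ij}/n_j$ to each copy of $j$. The new matrix is admissible, and its column sums are $\sum_in_iw_{ij}/n_j=1$. By induction, all copies of an agent agree and follow a trajectory of the original network.
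\end{proof}

\subsection{Growth of the Supports}

On the line, the protocol keeps $N$-point empirical measures in that class. In the plane this fails even when every update is unique.

\begin{proposition}
For the initial data of Theorem \ref{thm} on a non-halting input, all updates are unique, the support of $\mu_0(t)$ has $2^{\Omega(t)}$ points, and $\mu^*$ has infinite support.
\end{proposition}

\begin{proof}
Uniqueness is part (i) of the theorem. At time $kT$, some $A_j(kT)$ is within $\eta$ in total variation of a translate of $B_p(u_k^1r_1)$. The chain of $\mathbf W^0$ reaches agent $0$ within a fixed number $n_0$ of steps with probability at least $9/10$. Also, agent $0$ reads agent $j$. So, for large $k$, there are two paths from agent $0$ at time $kT+1$ to agent $0$ at time $kT-n_0$ whose sums differ by $u_k^1$ in the first coordinate.

Let $k$ run over the multiples of a large constant, and stay at agent $0$ between these windows. The numbers $u_k^1$ have distinct subset sums, so $Y_0^1(t)$ takes $2^{\Omega(t)}$ values. On a piece of path $1$, each gap between consecutive values gives a distinct atom of $\mu_0(t)$.

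Now fix the first $n$ windows, and a later time $t'$ for which $R_{t'}$ is much smaller than the gaps between the $2^n$ resulting values. For all $t\ge t'$, the chain from agent $0$ is at agent $0$ at time $t'$ with probability $1-O(\eps)$. So $Y_0^1(t)$ lies within $R_{t'}$ of each of these values with probability bounded below uniformly in $t$. Hence $\mu_0(t)$ gives uniformly positive mass to $2^n-1$ uniformly separated subsets of the piece. The limit has at least $2^n-1$ support points, for every $n$.
\end{proof}

\section{Discussion and Applications}\label{discussion}

Empirical measures are the usual input in applications to estimation and information fusion. For rational data, each update can be computed exactly by linear programming. Corollary \ref{time} shows that this does not make the limit approximable. In particular, no algorithm that observes the whole network can always stop with a correct certificate of accuracy $c/4$. Agreement to a very small tolerance over a very long time is not such a certificate.

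These are worst-case statements. Our network is large, its weights are not symmetric, the gap $c$ is small, and $N$ is unbounded across the family of inputs. The theorem excludes one algorithm that works for all inputs. It does not assert that an individual limit is a non-computable measure.

\section{Concluding Remarks}\label{conclusion}

For planar empirical measures on a fixed admissible network, Wasserstein consensus always converges, but in general no computable bound describes how fast. We do not know whether the same is true for symmetric weights, or whether a single rational empirical initial condition can have a non-computable limit.

\end{document}
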